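# The Simplex Relaxation Removes Label Noise at the Optimal Rate for Arbitrary Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wei *et al.* formulate label noise removal as the recovery of a label matrix that lies in the column space of the feature matrix. They relax the resulting integer program and leave open what the relaxation costs. This article shows that the relaxation to row-stochastic matrices costs only a universal constant in the worst case. With features of rank $d$ and $c$ classes, there are at most $c^d$ integer solutions, whereas the relaxed set is a polytope of dimension $d(c-1)$ with arbitrarily many vertices. We prove that, however a point of this polytope is chosen from independent observations, the mutual informations between its rows' predictions and their own observations sum to at most $24d\ln(2c)$. Consequently, one parameter-free linear program corrects all but $O(d\ln(6/p)/(p\gamma^2))$ labels in expectation under unknown instance-dependent noise. Here $p$ lower bounds the probability of the true label, and $\gamma$ is its relative lead over every other label. The bound holds for every feature matrix, does not depend on the number of examples or classes, and is minimax optimal even among inefficient methods. We also obtain guarantees for misspecified features, exact recovery, arbitrary known noise channels, and unseen examples. In contrast, the original relaxation can misclassify a constant fraction of the examples at noise rates of at most 60%.**

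***Index Terms*—Classification, information inequality, label noise, linear programming, matrix recovery, side information.**

## I. Introduction

Training labels are often wrong, and the way in which they go wrong usually depends on the example and is unknown to the learner. The difficulty grows with the number of classes. The true label may be the most likely annotation and still be observed on only a small minority of the examples.

Wei *et al.* [1] proposed to remove such noise by using the features as side information. Their method, LNSI, models the true label matrix as $XZ$, where $X$ is the feature matrix. This leads to an integer program, which they relax to a convex one. The aim is to recover multi-class labels under weak assumptions and without knowing the noise rates. However, the recovery theory that they invoke [2] concerns a different program and assumes incoherence. Their generalization bound concerns the fit to the observed labels. It therefore remains to be determined whether a tractable relaxation recovers the *true* labels as reliably as the integer program.

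The statistical analysis of the integer program is easy. If $X$ has rank $d$, then $d$ rows determine a solution, so there are at most $c^d$ solutions and a union bound costs $d\ln c$. This argument is lost after relaxation. There are now about $dc$ real parameters, and the number of fractional vertices is not bounded in terms of $d$ and $c$.

This article shows that the cost $d\ln c$ nevertheless survives, provided that each row of $XZ$ is constrained to the probability simplex. The contributions are threefold.

1) *An information inequality.* The relaxed set obeys the same exponential-moment maximal inequality as a set of $c^{O(d)}$ labelings, for every $X$ and all independent observations (Theorem 5 and Corollary 6).
2) *Optimal noise removal in polynomial time.* A linear program attains the minimax number of uncorrected labels, up to a universal constant, in all parameters simultaneously (Theorems 7 and 8). No incoherence, norm bound, or knowledge of the noise is needed, and the noise rate may be arbitrarily close to one.
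3) *Further guarantees.* Recovery is exact when the leverage scores are small (Theorem 9). A likelihood version handles every known noise channel (Theorem 10). The error on unseen examples, measured against their true labels, is of order $1/n$ (Theorem 11).

Section VI shows that the relaxation used in [1] does not enjoy the recovery guarantees.

## II. Related Work

### A. Label Noise Handling

Loss correction methods [3], [4] use a known or estimated transition matrix. Linear losses avoid this requirement [5]. In particular, Ghosh *et al.* [6] prove that the mean absolute error over the simplex tolerates multi-class noise at the population level. Our objective is that loss. What is new here is its finite-sample behavior over the relaxed set.

Fast rates under bounded noise go back to Massart and Nédélec [7]. Recent work determines multi-class sample complexities, exactly or up to logarithms, through the Natarajan and DS dimensions [8]–[10]. These results concern classes of deterministic labelings and do not provide polynomial-time algorithms. Computation is a real obstacle: for general multi-class linear classifiers, even a known transition matrix can require super-polynomial statistical query complexity [11].

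Among efficient methods, $\ell_1$ regression learns binary concepts that are well approximated by the feature span [12]. After a radial isotropic rescaling, it also recovers linear functions under Massart noise of rate below $1/2$ [13]. Such methods treat one column of the label matrix at a time. They fail when the true label has probability below $1/2$, since every entry then has median zero.

### B. Side Information and Convex Relaxation

Side information has been analyzed for matrix completion [14] and robust principal component analysis [2] under incoherence assumptions. Linear programming decoders [15], [16] rely on matrices or codes with special properties. Here the feature matrix is arbitrary. General multi-class complexity bounds [17], [18] can depend mildly on $c$, but they require norm bounds and losses that are Lipschitz in $\ell_2$ or $\ell_\infty$. We allow unbounded scores whose distributions vary with both the example and the class.

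Our proof borrows several ideas. Mutual information with individual observations was used by Bu *et al.* [19], and conditioning on a pair of observations by Steinke and Zakynthinou [20]. Lemma 2 is the standard level-one inequality [21]. Lemma 3 starts from the usual bound on a sum of leverage scores, and its use of stable variables to pass between norms is familiar from sketching [22]. To our knowledge, Theorem 5 and the optimal rate for a polynomial-time method are new.

## III. Preliminaries

There are $n$ examples and $c\ge2$ classes. The feature matrix $X$ has rows $x_i^\top$ and rank $d$. After deleting redundant columns, we assume that $X\in\mathbb R^{n\times d}$. The true labels are $t_i\in[c]=\{1,\dots,c\}$. The observed labels are $y_i\in[c]\cup\{\bot\}$, where $\bot$ denotes a missing label. Let
$$T_{ij}=\mathbb 1\{t_i=j\},\qquad Y_{ij}=\mathbb 1\{y_i=j\},\qquad P_{ij}=\Pr(y_i=j),\qquad p_i=P_{it_i}.$$
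For $p,\gamma\in(0,1]$, the noise is called *$(p,\gamma)$-bounded* if the $y_i$ are independent and
$$p_i\ge p,\qquad P_{ij}\le(1-\gamma)p_i\qquad\text{for all $i$ and all $j\ne t_i$.}\tag{1}$$
Apart from (1), each example may have its own noise distribution. Without missing labels, $p_i\ge1/c$ holds automatically.

Let $Y^\pm=2Y-\mathbf 1\mathbf 1^\top$. LNSI [1, Eq. (6)] solves
$$\begin{aligned}\min_{Z,E}\ &\|Z\|_*+\lambda_1\|Z\|_F^2+\lambda_2\operatorname{tr}\big((XZ)^\top LXZ\big)+\lambda_3\|E\|_{2,1}\\ \text{s.t. }&Y^\pm=XZ+E,\qquad XZ\in[-1,1]^{n\times c},\end{aligned}\tag{2}$$
where $L$ is a graph Laplacian. The underlying model is that the columns of $T^\pm=2T-\mathbf 1\mathbf 1^\top$ lie in the column space of $X$. We assume that $\mathbf 1$ lies in this space, so the model says the same of $T$. For $c\ge3$ this follows from $T^\pm\mathbf 1=(2-c)\mathbf 1$, and it can always be arranged by appending a constant feature.

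We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and use the conventions $0/0=0$ and $0\cdot(\pm\infty)=0$. A random variable $\xi$ is *1-sub-Gaussian* if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$. The inequalities of Bernstein, Donsker–Varadhan, Fano, Hoeffding, and Pinsker are used in their standard forms [23], [24].

## IV. The Simplex Relaxation

### A. Model

Define
$$\mathcal S_c(X)=\{F=XZ:\ Z\in\mathbb R^{d\times c},\ F\ge0,\ F\mathbf 1=\mathbf 1\}.$$
Its integer points are exactly the label matrices allowed by the side information. The estimator is
$$\hat F\in\arg\max_{F\in\mathcal S_c(X)}\langle Y,F\rangle,\qquad \hat t_i\in\arg\max_j\hat F_{ij},\tag{3}$$
with ties broken by any fixed rule.

For a row with an observed label, $\|Y_i-F_i\|_1=2(1-F_{iy_i})$. Thus (3) minimizes the entrywise $\ell_1$ norm of $E=Y-XZ$. Compared with (2), the box is cut down to a simplex, the $\ell_{2,1}$ norm becomes the $\ell_1$ norm, and the regularizers are dropped. On integer points, both norms count the changed labels up to a fixed factor.

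The set $\mathcal S_c(X)$ can be much larger than the convex hull of its integer points. For example, take $c=2$ and $x_i=(1,\cos(2\pi i/n),\sin(2\pi i/n))$. The result is a three-dimensional polytope with $2n$ facets and at most eight integer points.

### B. Optimization

Problem (3) is a linear program with $dc$ variables, $nc$ inequalities, and $n$ equalities. It is feasible because $\mathbf 1\mathbf 1^\top/c\in\mathcal S_c(X)$. For rational $X$, it can be solved in time polynomial in the input length. It has no tradeoff parameters and uses neither $p$ nor $\gamma$.

## V. Theoretical Analyses

We first prove the information inequality. We then derive the recovery guarantees and the generalization bound.

### A. Information Inequality

*1) Preliminaries:* The first two lemmas are known.

*Lemma 1 (Kearns–Saul Inequality [25], [26]):* Let $B$ be a Bernoulli variable with mean $\pi\in(0,1)$, where $\pi\ne1/2$. Then $(B-\pi)/\sigma$ is 1-sub-Gaussian for
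$$\sigma^{-2}=\frac{2}{1-2\pi}\ln\frac{1-\pi}{\pi}.$$

*Lemma 2 (Level-One Inequality):* Let $\xi_1,\dots,\xi_n$ be independent and 1-sub-Gaussian. Let $W\in[0,1]$ be a random variable with mean $f$. Then
$$\sum_k(\mathbb E[W\xi_k])^2\le2f^2\ln(1/f).$$

*Proof:* Assume $f>0$ and put $v=\mathbb E[W\xi]/f$. Jensen's inequality for the probability measure with density $W/f$ gives
$$e^{\|v\|^2}\le\mathbb E\big[(W/f)e^{v^\top\xi}\big]\le e^{\|v\|^2/2}/f.$$
Hence $\|v\|^2\le2\ln(1/f)$. □

The next lemma is where the rank enters. Leverage scores control sums of squares, whereas the simplex constraint controls a sum of first powers. Random weights convert the former into the latter.

*Lemma 3 (Mixed Leverage Bound):* Let $x_1,\dots,x_n\in\mathbb R^d$, and let $(A_\alpha)$ be a finite family of $n\times d$ matrices. Put $a_{i\alpha}=\|A_\alpha x_i\|_2$, and let $m_{i\alpha}$ be the $i$th coordinate of $A_\alpha x_i$. Then
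$$\sum_{i=1}^n\frac{\sum_\alpha m_{i\alpha}^2/a_{i\alpha}}{\sum_\alpha a_{i\alpha}}\le d.\tag{4}$$

*Proof:* Fix weights $\omega_\alpha>0$, and let $e_i$ be the $i$th coordinate vector. Define
$$\Gamma_i=\sum_\alpha\omega_\alpha A_\alpha^\top e_ie_i^\top A_\alpha,\qquad\Gamma=\sum_i\Gamma_i.$$
We have $0\preceq\Gamma_i\preceq\Gamma$, and the largest eigenvalue of a positive semidefinite matrix is at most its trace. Hence $\Gamma_i\preceq\operatorname{tr}(\Gamma^+\Gamma_i)\,\Gamma$, where $\Gamma^+$ is the pseudoinverse. It follows that
$$\sum_i\frac{\sum_\alpha\omega_\alpha m_{i\alpha}^2}{\sum_\alpha\omega_\alpha a_{i\alpha}^2}=\sum_i\frac{x_i^\top\Gamma_ix_i}{x_i^\top\Gamma x_i}\le\operatorname{tr}(\Gamma^+\Gamma)\le d.\tag{5}$$

Now take $\omega_\alpha=1/(2g_\alpha^2)$ with independent standard Gaussians $g_\alpha$. These are positive $1/2$-stable variables with $\mathbb Ee^{-u\omega_\alpha}=e^{-\sqrt u}$. Differentiating gives $\mathbb E[\omega_\alpha e^{-u\omega_\alpha}]=e^{-\sqrt u}/(2\sqrt u)$ for $u>0$. Whenever $a_{i\alpha}>0$, Tonelli's theorem yields
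$$\begin{aligned}\mathbb E\frac{\omega_\alpha}{\sum_\beta\omega_\beta a_{i\beta}^2}&=\int_0^\infty\mathbb E\Big[\omega_\alpha e^{-u\sum_\beta\omega_\beta a_{i\beta}^2}\Big]du\\&=\int_0^\infty\frac{e^{-\sqrt u\sum_\beta a_{i\beta}}}{2a_{i\alpha}\sqrt u}\,du=\frac1{a_{i\alpha}\sum_\beta a_{i\beta}}.\end{aligned}$$
If $a_{i\alpha}=0$, then $m_{i\alpha}=0$. Taking expectations in (5) therefore proves (4). □

Relative entropy is not a quadratic quantity. The following lemma bounds it by one, after a conditioning that depends on the density.

*Lemma 4 (Two-Point Reduction):* Let $O$ take finitely many values, and let $r=r(O)\ge0$ have mean one. There are a finitely valued variable $U$, generated from $O$ and independent randomness, and a function $\xi$ of $(O,U)$ such that $\xi$ is 1-sub-Gaussian conditionally on $U$ and
$$\mathbb E[r\ln r]\le8\,\mathbb E\frac{(\mathbb E[r\xi\mid U])^2}{\mathbb E[r\mid U]}.\tag{6}$$

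*Proof:* Let $\nu$ be the law of $O$, and put $s=(1+r)/2$. Then $s\ge1/2$ and $\mathbb Es=1$. Draw $O'$ independently from the law $s\nu$, and let $U$ be the unordered set $\{O,O'\}$.

Consider a value $U=\{o,o'\}$, and write $s_1=s(o)$ and $s_2=s(o')$. If $s_1=s_2$, which includes the case $o=o'$, set $\xi=0$. Otherwise, this value of $U$ has probability $\nu(o)\nu(o')(s_1+s_2)$, and
$$\pi:=\Pr(O=o\mid U)=\frac{s_2}{s_1+s_2}.$$
Set $\xi=(\mathbb 1\{O=o\}-\pi)/\sigma$ with $\sigma$ from Lemma 1, so that
$$\sigma^{-2}=\frac{2(s_1+s_2)}{s_1-s_2}\ln\frac{s_1}{s_2}.$$
Since $r=2s-1\le2s$,
$$\mathbb E[r\xi\mid U]=\frac{2s_1s_2(s_1-s_2)}{\sigma(s_1+s_2)^2},\qquad 0<\mathbb E[r\mid U]\le\frac{4s_1s_2}{s_1+s_2}.$$
The contribution of $\{o,o'\}$ to the expectation on the right of (6) is thus at least
$$\nu(o)\nu(o')\,\frac{2s_1s_2}{s_1+s_2}\,(s_1-s_2)\ln\frac{s_1}{s_2}.$$
The harmonic mean $2s_1s_2/(s_1+s_2)$ is at least $1/2$. Summing over unordered pairs, that expectation is at least
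$$\tfrac12\operatorname{Cov}(s,\ln s)=\tfrac14\mathbb E[(r-1)\ln s].$$

Since $\mathbb Er=1$, it remains to show that $r\ln r-r+1\le2(r-1)\ln s$ pointwise. For $r\ge1$, concavity gives $r\ln r-r+1=\int_1^r\ln u\,du\le(r-1)\ln s$. For $r<1$, we have $r\ln r-r+1\le(1-r)^2$ and $-\ln s\ge1-s=(1-r)/2$. □

*2) Main Inequality:* The observations in the next theorem need not be labels, and need not be identically distributed.

*Theorem 5:* Let $O=(O_1,\dots,O_n)$ have independent, finitely valued coordinates. Let $F=F(O)$ be any function with values in $\mathcal S_c(X)$, and let $J_i$ satisfy $\Pr(J_i=j\mid O)=F_{ij}$. Then
$$\sum_{i=1}^nI(O_i;J_i)\le24\,d\ln(2c).\tag{7}$$

*Proof:* *Step 1: reduction to a quadratic quantity.* Put $\bar f_{ij}=\mathbb EF_{ij}$ and $r_{ij}=\mathbb E[F_{ij}\mid O_i]/\bar f_{ij}$, with $r_{ij}=1$ if $\bar f_{ij}=0$. Then
$$I(O_i;J_i)=\sum_j\bar f_{ij}\,\mathbb E[r_{ij}\ln r_{ij}].$$
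Apply Lemma 4 to each pair $(O_i,r_{ij})$, with fresh randomness each time, to obtain $U_{ij}$ and $\xi_{ij}$. Let $U_j=(U_{1j},\dots,U_{nj})$. For fixed $j$, the pairs $(O_i,U_{ij})$ are independent across $i$. Conditionally on $U_j$, the variables $\xi_{1j},\dots,\xi_{nj}$ are therefore independent and 1-sub-Gaussian.

Define the following functions of $U_j$:
$$f_{ij}=\mathbb E[F_{ij}\mid U_j],\qquad m_{ij}=\mathbb E[F_{ij}\xi_{ij}\mid U_j],\qquad a_{ij}=\Big(\sum_k(\mathbb E[F_{ij}\xi_{kj}\mid U_j])^2\Big)^{1/2}.$$
Because $\mathbb E[F_{ij}\mid O_i,U_{ij}]=\bar f_{ij}r_{ij}$, we have
$$\mathbb E[m_{ij}\mid U_{ij}]=\bar f_{ij}\mathbb E[r_{ij}\xi_{ij}\mid U_{ij}],\qquad\mathbb E[f_{ij}\mid U_{ij}]=\bar f_{ij}\mathbb E[r_{ij}\mid U_{ij}].$$
The function $(m,f)\mapsto m^2/f$ is convex. Thus (6) and conditional Jensen's inequality give
$$\sum_iI(O_i;J_i)\le8\sum_{i,j}\mathbb E\frac{m_{ij}^2}{f_{ij}}.\tag{8}$$

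*Step 2: the simplex constraint.* Lemma 2, applied conditionally on $U_j$, gives
$$a_{ij}\le f_{ij}\sqrt{2\ln(1/f_{ij})}.\tag{9}$$
For fixed $i$, the numbers $\Pr(U_j=u)f_{ij}(u)$ form a probability distribution on the pairs $(j,u)$, because $\sum_jF_{ij}=1$. Under this distribution, $1/f_{ij}(u)$ has mean at most $c$. The function $\sqrt{2\ln(\cdot)}$ is concave and increasing on $[1,\infty)$, so
$$\sum_j\mathbb Ea_{ij}\le\sqrt{2\ln c}.\tag{10}$$

*Step 3: the rank constraint.* Write $F_{ij}=x_i^\top z_j$, where $z_j=z_j(O)\in\mathbb R^d$. Let $B_j(u)$ be the $n\times d$ matrix whose $k$th row is $\mathbb E[\xi_{kj}z_j^\top\mid U_j=u]$. The vector $B_j(u)x_i$ has norm $a_{ij}(u)$ and $i$th coordinate $m_{ij}(u)$.

Applying Lemma 3 to the single matrix $B_j(u)$ gives
$$\sum_i\frac{m_{ij}^2}{a_{ij}^2}\le d\qquad\text{for every $j$ and every value of $U_j$.}\tag{11}$$
Applying it to the whole family $A_{(j,u)}=\Pr(U_j=u)B_j(u)$, and bounding the denominators in (4) by (10), gives
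$$\sum_{i,j}\mathbb E\frac{m_{ij}^2}{a_{ij}}\le d\sqrt{2\ln c}.\tag{12}$$

*Step 4: combination.* Let $\Lambda=\ln(2c)$. If $f_{ij}\ge1/(2c)$, then (9) gives $a_{ij}\le f_{ij}\sqrt{2\Lambda}$. If $f_{ij}<1/(2c)$, then (9) gives $a_{ij}^2\le f_{ij}\Lambda/c$, because $f\ln(1/f)$ is increasing on $[0,1/4]$. In both cases,
$$\frac{m_{ij}^2}{f_{ij}}\le\sqrt{2\Lambda}\,\frac{m_{ij}^2}{a_{ij}}+\frac\Lambda c\,\frac{m_{ij}^2}{a_{ij}^2}.$$
By (11) and (12), the expectations of these terms sum to at most $2d\Lambda+d\Lambda$. Substituting into (8) proves (7). □

*Corollary 6:* In the setting of Theorem 5, let $\Phi_{ij}=\phi_{ij}(O_i)\in[-\infty,\infty)$ satisfy $\mathbb Ee^{\Phi_{ij}}\le1$ for all $i,j$. Then
$$\mathbb E\max_{F\in\mathcal S_c(X)}\langle\Phi,F\rangle\le24\,d\ln(2c).\tag{13}$$

*Proof:* Let $F(O)$ be a maximizer. The Donsker–Varadhan inequality, applied to the joint law of $(O_i,J_i)$ and the product of its marginals, gives
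$$\mathbb E\sum_jF_{ij}\Phi_{ij}=\mathbb E\,\phi_{iJ_i}(O_i)\le I(O_i;J_i)+\ln\sum_j\bar f_{ij}\mathbb Ee^{\Phi_{ij}}\le I(O_i;J_i).$$
Summing over $i$ and using (7) proves the claim. □

For the integer points alone, (13) holds with $d\ln c$ by counting. The relaxation thus changes this bound by only a constant factor. The order cannot be improved: for $X=I_d$, uniform $O_i\in[c]$, and $J_i=O_i$, the left side of (7) equals $d\ln c$.

The row-sum constraint is essential. Take $X=I_d$ and $\Phi_{ij}=\varepsilon_{ij}-\ln\cosh1$ with independent random signs $\varepsilon_{ij}$. The expected maximum over the box $[0,1]^{d\times c}$ is then $dc(1-\ln\cosh1)/2$.

### B. Recovery Under Unknown Noise

Define the excess risk
$$\mathcal E(F)=\sum_{i,j}F_{ij}(p_i-P_{ij}),\qquad\mathcal E^*=\min_{F\in\mathcal S_c(X)}\mathcal E(F).$$
In the model of [1], $T\in\mathcal S_c(X)$ and $\mathcal E^*=0$. The next theorem does not require this.

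*Theorem 7:* For every $X$, every true labeling, and all $(p,\gamma)$-bounded noise, the estimator (3) satisfies
$$\mathbb E\,\mathcal E(\hat F)\le2\mathcal E^*+\frac{1152\,d\ln(6/p)}{\gamma}\tag{14}$$
and
$$\mathbb E\,|\{i:\hat t_i\ne t_i\}|\le\frac{4\mathcal E^*}{p\gamma}+\frac{2304\,d\ln(6/p)}{p\gamma^2}.\tag{15}$$

*Proof:* To remove the dependence on $c$, we merge classes at random. This is done only in the analysis. Let $M=\lceil2/p\rceil$, $\theta=1-1/M\ge1/2$, and $\lambda=\gamma\theta/6$. Note that $2M\le6/p$.

Fix a map $h:[c]\to[M]$, and set $h(\bot)=\bot$. Adding the columns of $\hat F$ within each fiber of $h$ produces a matrix in $\mathcal S_M(X)$. For $b\in[M]$, define
$$\Delta_{ib}=\mathbb 1\{h(y_i)=b\}-\mathbb 1\{h(y_i)=h(t_i)\},\qquad\Phi_{ib}=\lambda\Delta_{ib}-\lambda\mathbb E_y\Delta_{ib}-\lambda^2\mathbb E_y\Delta_{ib}^2.$$
Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E_ye^{\Phi_{ib}}\le1$. Corollary 6 gives
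$$\mathbb E_y\sum_{i,j}\hat F_{ij}\Phi_{i,h(j)}\le24\,d\ln(6/p).\tag{16}$$

Now let $h$ be uniformly random and independent of the labels. The matrix $\hat F$ does not depend on $h$. For each value of $y_i$,
$$\mathbb E_h\Delta_{i,h(j)}=\theta(Y_{ij}-Y_{it_i}).$$
Moreover, $\Delta_{i,h(t_i)}=0$, and for $j\ne t_i$,
$$\mathbb E_h\mathbb E_y\Delta_{i,h(j)}^2\le P_{ij}+p_i+\frac2M\le3p_i\le\frac3\gamma(p_i-P_{ij}).$$
Averaging (16) over $h$ and using $3\lambda^2/\gamma=\lambda\theta/2$, we obtain
$$\lambda\theta\Big(\mathbb E\langle Y,\hat F-T\rangle+\tfrac12\mathbb E\,\mathcal E(\hat F)\Big)\le24\,d\ln(6/p).$$
Let $F^*$ attain $\mathcal E^*$. The optimality of $\hat F$ gives $\mathbb E\langle Y,\hat F-T\rangle\ge\mathbb E\langle Y,F^*-T\rangle=-\mathcal E^*$. Since $\lambda\theta\ge\gamma/24$, (14) follows.

If $\hat t_i\ne t_i$, then $\hat F_{it_i}\le1/2$, so row $i$ contributes at least $p\gamma/2$ to $\mathcal E(\hat F)$. This proves (15). □

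In particular, at any fixed $p$ and $\gamma$, only $O(d)$ labels remain wrong in the model of [1], however large $n$ and $c$ are. No method does better in the worst case.

*Theorem 8:* Let $2\le d\le n$, $1/c\le p\le1/2$, and $0<\gamma\le1/2$. There is a feature matrix $X$ of rank $d$ with the following property. For every estimator, some $T\in\mathcal S_c(X)$ and some $(p,\gamma)$-bounded noise without missing labels force at least
$$\frac1{4800}\min\Big\{n,\ \frac{d\ln(6/p)}{p\gamma^2}\Big\}$$
wrong labels in expectation. This holds even if the noise is class-conditional and its transition matrix is known.

The proof is given in the Appendix.

Theorem 7 also covers features that predict the labels only roughly. Suppose that some $F\in\mathcal S_c(X)$ has $F_{it_i}\ge1/2+\alpha$ for every $i$. The law of the most frequent outcome among $k$ independent draws from $F_i$ is a homogeneous polynomial of degree $k$ in $x_i$, with ties broken by index. By Hoeffding's inequality, it gives $t_i$ probability at least $1-e^{-2\alpha^2k}$. Running (3) on the monomials of degree $k$ therefore gives (15) with rank at most $\binom{d+k-1}{k}$ and $\mathcal E^*\le ne^{-2\alpha^2k}$.

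### C. Exact Recovery

The errors in Theorem 8 come from small groups of examples about which the other examples say nothing. Small leverage scores rule this out, and a direct dual certificate then suffices. Let $\mu=\max_ix_i^\top(X^\top X)^{-1}x_i$.

*Theorem 9:* Suppose that $T\in\mathcal S_c(X)$ and that the noise is $(p,\gamma)$-bounded. With probability at least $1-2nc\exp(-p\gamma^2/(10\mu))$, the unique solution of the linear program in (3) is $\hat F=T$.

*Proof:* Let $D=\operatorname{diag}(p_1,\dots,p_n)$, $G=(X^\top DX)^{-1}$, and $R=XGX^\top(Y-P)$. Since $D\succeq pI$, we have $|x_i^\top Gx_k|\le\mu/p$ for all $i,k$. Hence $R_{ij}$ is a sum of independent centered terms bounded by $\mu/p$. Its variance is at most
$$\sum_k(x_i^\top Gx_k)^2p_k=x_i^\top Gx_i\le\mu/p.$$
Bernstein's inequality and a union bound give $\max_{i,j}|R_{ij}|<\gamma/2$ with the stated probability.

We have $X^\top DR=X^\top(Y-P)$. Therefore, every $F\in\mathcal S_c(X)$ satisfies
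$$\langle Y,F-T\rangle=\langle P+DR,F-T\rangle=\sum_i\sum_{j\ne t_i}F_{ij}\big[P_{ij}-p_i+p_i(R_{ij}-R_{it_i})\big].$$
On the above event, each bracket is negative by (1). Thus $\langle Y,F-T\rangle<0$ unless $F=T$. □

### D. Recovery Under Arbitrary Known Channels

Now suppose that example $i$ produces a finitely valued observation $O_i\sim W_i(\cdot\mid t_i)$, independently across examples, and that the channels $W_i$ are known. The observation may be a set of candidate labels or the votes of several annotators. The true label need not be the most likely one, and the channels need not be invertible.

Let $\tilde F$ maximize $\sum_{i,j}F_{ij}\ln W_i(O_i\mid j)$ over $\mathcal S_c(X)$. This is a linear program in which $F_{ij}=0$ is imposed whenever $W_i(O_i\mid j)=0$. Define the squared Hellinger distances
$$H_{ij}=1-\sum_o\sqrt{W_i(o\mid t_i)W_i(o\mid j)}.$$

*Theorem 10:* If $T\in\mathcal S_c(X)$, then $\mathbb E\langle H,\tilde F\rangle\le24\,d\ln(2c)$. If also $H_{ij}\ge H_0>0$ for all $j\ne t_i$, then taking the largest entry in each row of $\tilde F$ gives at most $48\,d\ln(2c)/H_0$ wrong labels in expectation.

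*Proof:* Put
$$\Phi_{ij}=\frac12\ln\frac{W_i(O_i\mid j)}{W_i(O_i\mid t_i)}+H_{ij}.$$
Then $\mathbb Ee^{\Phi_{ij}}=(1-H_{ij})e^{H_{ij}}\le1$. Since $\tilde F$ scores at least as well as $T$, we have $\langle\Phi,\tilde F\rangle\ge\langle H,\tilde F\rangle$. Corollary 6 proves the first claim. Each wrongly rounded row contributes at least $H_0/2$, which proves the second. □

Up to a constant, this is the bound that counting gives for maximum likelihood over the integer solutions. For example, a complementary label [27] is a uniformly random class other than the true one. Then $H_0=1/(c-1)$, and all but $O(dc\ln c)$ labels are recovered in expectation, although every observed label is wrong.

### E. Generalization Bound

Let the pairs $(x_i,y_i)$ be i.i.d., with an arbitrary distribution of $x\in\mathbb R^d$. Suppose that some $Z^*$ satisfies $Z^{*\top}x=e_{t(x)}$ almost surely, where $t(x)$ is the true label. Suppose also that the law of $y$ given $x$ satisfies (1) almost surely.

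To classify a test example $x$, erase each training label independently with probability $1/2$, and append $x$ with the label $\bot$. Permute the $n+1$ rows at random, solve (3), and return the label $\hat t(x)$ assigned to the test row. This requires one linear program per prediction.

*Theorem 11:* Over the training set, the test example, and the randomization,
$$\Pr\big(\hat t(x)\ne t(x)\big)\le\frac{9216\,d\ln(12/p)}{p\gamma^2(n+1)}.$$

*Proof:* Draw $n+1$ labeled examples, erase each label independently with probability $1/2$, permute the rows, and solve (3). Given the features, the rank is at most $d$, $\mathcal E^*=0$, and the noise is $(p/2,\gamma)$-bounded. By (15) and symmetry, the last example is misclassified with probability at most $4608\,d\ln(12/p)/(p\gamma^2(n+1))$. Conditioning on its label being erased at most doubles this probability, and it produces exactly the procedure above. □

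## VI. Comparison With LNSI

The experiments in [1] use $k$-nearest-neighbor graphs and noise rates up to 60%. Within this range, instance-dependent noise can already make (2) overturn correct labels.

*Proposition 12:* Fix $c\ge3$, $\lambda_1,\lambda_2\ge0$, $\lambda_3>0$, and $k$. There is a sequence of instances with $n\to\infty$, $d=2$, and $T\in\mathcal S_c(X)$, in which each label is either noiseless or replaced with probability $0.6$ by a uniformly random wrong label. With probability tending to one, every solution of (2) misclassifies $\Omega(n)$ examples, whereas (3) returns $T$.

*Proof:* Let every true label be $1$, and fix a small rational $\tau>0$. Take $2N$ noiseless copies of the row $(1,0)$, $N$ noisy copies of $(1-\tau,\tau)$, and $\lfloor\tau^2N\rfloor$ noiseless copies of $(0,1)$. The noise is $(0.4,1/4)$-bounded and $\mu=O(1/N)$, so Theorem 9 gives the claim for (3).

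In (2), write the rows of $Z$ as $2(e_1+v)-\mathbf 1$ and $2(e_1+w)-\mathbf 1$. The box constraint becomes $v,w\in Q=[-1,0]\times[0,1]^{c-1}$. For large $N$, all graph edges join identical rows, so the Laplacian term vanishes. The other regularizers are bounded on $Q^2$. By the law of large numbers, the objective divided by $2\lambda_3N$ converges in probability, uniformly on $Q^2$, to
$$2\|v\|+\tau^2\|w\|+\Psi\big((1-\tau)v+\tau w\big),\qquad\Psi(z)=0.4\|z\|+\frac{0.6}{c-1}\sum_{j\ge2}\|z+e_1-e_j\|.$$
Since $\Psi$ is 1-Lipschitz, every minimizer of this limit has $v=0$. As $\tau\to0$, the function $(\tau^2\|w\|+\Psi(\tau w)-\Psi(0))/\tau$ converges uniformly on $Q$ to
$$\psi(w)=0.4\|w\|+\frac{0.6}{\sqrt2}\Big(w_1-\frac1{c-1}\sum_{j\ge2}w_j\Big).$$

The function $\psi$ is positively homogeneous and $\psi(-e_1)<0$. Every minimizer on $Q$ therefore has $\|w\|_\infty=1$. If $w_1=-1$, then some $w_j>0$, because increasing $w_2$ lowers $\psi$ at $-e_1$. If some $w_j=1$, then $w_1<0$, because decreasing $w_1$ from zero lowers $\psi$. In both cases,
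$$\max_{j\ge2}w_j>1+w_1.$$
By compactness, this strict inequality persists for the solutions of (2), with probability tending to one, once $\tau$ is small enough. It says that every copy of $(0,1)$ is misclassified. □

## VII. Conclusion

Relaxing the label matrices in a feature span to row-stochastic matrices preserves their worst-case statistical complexity $d\ln c$ up to a universal constant. As a result, a linear program removes unknown instance-dependent multi-class noise at the minimax rate in the side-information model of [1].

The optimality is in the worst case over feature matrices, and we do not claim it for each particular matrix. The guarantees are useful when the true label matrix is close to $\mathcal S_c(X)$, which is stronger than linear separability; some such restriction is expected in view of [11]. We have not optimized the constants or run experiments. It remains open whether (7) holds with exactly $d\ln c$ on the right.

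## Appendix: Proof of Theorem 8

Let $k=\lfloor1/p\rfloor$, so that $2\le k\le c$ and $k\ge1/(2p)$. We use only the labels in $[k]$. Let the true label be observed with probability
$$p'=\frac1{1+(k-1)(1-\gamma)},$$
and each other label in $[k]$ with probability $(1-\gamma)p'$. Then $p\le p'\le2/(k+1)\le\min\{2/3,4p\}$, so the noise is $(p,\gamma)$-bounded. The relative entropy between the observation laws of two different true labels is
$$\gamma p'\ln\frac1{1-\gamma}\le6p\gamma^2.$$

Put $b_0=\ln k/(48p\gamma^2)$ and $b=\max\{1,\lfloor\min\{b_0,n/d\}\rfloor\}$. Split the examples into $d-1$ blocks of size $b$ and one nonempty block containing the rest. Let $X$ be the indicator matrix of these blocks. Give the blocks independent uniform labels from $[k]$. Every resulting label matrix lies in $\mathcal S_c(X)$, and the observations outside a block carry no information about its label.

The Bayes error for the label of a block of size $b$ is at least $1/5$, as the following cases show.

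1) If $b=1$, it equals $1-p'\ge1/3$.
2) If $b>1$, then $b\le b_0$, so the relative entropy between any two hypotheses on the block is at most $(\ln k)/8$. For $k\ge3$, Fano's inequality gives an error of at least $7/8-\ln2/\ln3>1/5$.
3) If $b>1$ and $k=2$, Pinsker's inequality gives an error of at least $(1-\sqrt{(\ln2)/16})/2>1/5$.

Averaged over the block labels, every estimator therefore makes at least
$$\frac{(d-1)b}5\ge\frac{\min\{db_0,n\}}{20}$$
errors in expectation, and some fixed labeling forces at least this average. Finally, $6/p\le12k\le k^5$, so $b_0\ge\ln(6/p)/(240p\gamma^2)$. □
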